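\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\err}{\mathrm{err}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\begin{center}
{\bf\LARGE A short proof of stability for imitation learning in partially observed Vlasov--Poisson equations\par}
\vspace{.15in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the control of a one-dimensional Vlasov--Poisson plasma from noisy density readings at finitely many sensors. The main theorem of Xia, Li and Mou states that a policy cloned from a fully informed expert inherits the expert's exponential decay of electric energy, up to an error floor set by the best risk and the covering number of the policy class. We give a short, self-contained proof. One linear comparison estimate for transport equations serves both the expert and the learner, and one exponential moment replaces the empirical process analysis. The proof covers every burn-in time, and its constants do not depend on the number of sensors, the sampling interval or the noise level.
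\end{abstract}

\section{Introduction}

A plasma can be stabilized by an external field that cancels its self-generated field. The particles then stream freely, and phase mixing removes the electric energy. This controller needs the whole density profile, whereas a device offers only a few noisy sensors. Xia, Li and Mou~\cite{XLM26a} therefore fit a sensor-based policy to the ideal controller by least squares. Their Theorem~1 bounds the electric energy of the resulting closed loop.

Their proof passes through six lemmas. The expert is treated with a Banach algebra of analytic norms and a bootstrap. The closed loop is treated with a Taylor expansion, a nonlinear perturbation bound and a second bootstrap. The statistical part conditions on the size of the noise and then uses McDiarmid's inequality, symmetrization and Rademacher complexity. This leads us to ask:
\begin{quote}
\textit{How little is needed to turn a small imitation loss into closed-loop stability?}
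\end{quote}
None of these tools is needed. The main reason is that, in one dimension, the self-generated field is at most one under every control. Our contributions are as follows.
\begin{itemize}
\item We show that the density deviates from the expert's at most linearly in the accumulated force error, however large that error is. Closed-loop stability is then a linear Gr\"onwall inequality.
\item We obtain the expert's decay from the same estimate and a complex strip that backward characteristics cannot leave. The burn-in period need not be short.
\item Since the energy is bounded, we may clip the loss at one in the analysis. The statistical step then takes a few lines and uses no tail bound on the noise.
\end{itemize}
The argument also closes three gaps in the original one. Lemma~2 of~\cite{XLM26a} requires a short burn-in and more velocity decay than the theorem assumes. Lemma~3 there leaves a time-discretization term that is absent from the theorem. Finally, the proof of Lemma~4 there uses $\|r\|_\infty^2\le C\|r\|_2^2$ for Lipschitz $r$, which fails for small tent functions.

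\subsection{Related work}
We borrow ideas from three sources.

\paragraph{Imitation learning for plasma control.}
The model and the theorem come from~\cite{XLM26a}, which builds on the controllers of~\cite{ELMY25}. From the proof in~\cite{XLM26a} we keep the comparison of learner and expert along characteristics, and the splitting~\eqref{eq:split} of the net force. The sequel~\cite{XLM26b} shows that behavior cloning errors can grow exponentially. It also proves a polynomial stability bound, again by a bootstrap, for a different loss that is measured along the learner's own trajectory.

\paragraph{Characteristics and analyticity.}
Iterating the field under an integrable velocity majorant is classical in one dimension~\cite{CK80,Bos05}. Propagation of analyticity for Vlasov--Poisson is due to Benachour~\cite{Ben89}; see also~\cite{Vel21}. Complex characteristics in a shrinking strip go back to work on the Euler equations~\cite{BB77}, and the Fourier proof of phase mixing is standard~\cite{MV11}. We prove the versions we need directly.

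\paragraph{Non-exact oracle inequalities.}
Allowing a constant factor in front of the best risk is known to give fast rates for empirical risk minimization~\cite{LM12}. Lemma~\ref{lem:erm} is an elementary instance, proved by the usual exponential moment method (see, e.g.,~\cite{Zha06}).

\section{Problem setup}

We work in the model of~\cite{XLM26a}. With $\T=\R/\mathbb Z$ and a control field $H_t(x)$, the distribution $f_t$ on $\T\times\R$ obeys
\begin{equation}\label{eq:vp}
\partial_t f_t+v\,\partial_x f_t-(H_t+E_t)\,\partial_v f_t=0,\qquad
\partial_xE_t=1-\rho_t,\qquad \rho_t=\int_\R f_t\,dv,
\end{equation}
where $E_t$ has mean zero. The initial state $f_0$ is a random probability density with law $\nu_0$. We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Lebesgue norms on $\T$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry.

Solutions are understood along characteristics. A \emph{force} is a real measurable function $F_t(x)$ that is bounded and Lipschitz in $x$, uniformly on bounded time intervals. It transports $f_0$ to
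\[
f^F_t(x,v):=f_0(X_0,V_0),\qquad\text{where}\quad \dot X_s=V_s,\quad \dot V_s=-F_s(X_s),\quad (X_t,V_t)=(x,v).
\]
The flow preserves area, so $f_t^F$ is a probability density. Let $\rho^F$ and $E^F$ be its spatial density and its field. Equation~\eqref{eq:vp} says that $f=f^{H+E}$. As in~\cite{XLM26a}, existence of solutions is part of the model (the classical construction is in~\cite{Bos05}). Our estimates apply to any solution.

\paragraph{Observation model:}
Sensors at $x_1,\dots,x_N\in\T$ report $\rho_{k\eta}(x_i)+W_{i,k}$ at the times $k\eta$. The $W_{i,k}$ are i.i.d.\ centered Gaussians of variance $\sigma_\rho^2$, independent of $f_0$. The burn-in time $t_0$ is a positive multiple of $\eta$, and the horizon is $T>t_0$. For $t\ge t_0$ and $k=\lfloor t/\eta\rfloor$, the window $\D_t\in\R^{N\times(t_0/\eta+1)}$ lists the readings taken during $[k\eta-t_0,k\eta]$. Thus the window is held fixed between sampling times, as in~\cite[Appendix~A.1]{XLM26a}.

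\subsection{The expert policy and its stability guarantees}

The expert applies $H_t=0$ up to time $t_0$ and $H_t=-E_t$ afterwards. A star marks quantities along its trajectory. Its net force is therefore $G^*_t:=E^*_t\mathbf 1_{t\le t_0}$.

\begin{assumption}\label{as:init}
There are constants $\lambda_0,B_0>0$ and $q\ge2$ such that, almost surely,
\[
\sum_{m\ge0}\frac{\lambda_0^m}{m!}\max_{|\alpha|=m}\ \sup_{x,v}\,(1+|v|)^q\,|\partial^\alpha f_0(x,v)|\le B_0 .
\]
\end{assumption}

\begin{proposition}\label{prop:expert}
Under Assumption~\ref{as:init}, there are $c_2>0$, $c_1\ge4e^{3c_2t_0}$ and $K_1$, depending only on $(\lambda_0,B_0,t_0)$, such that
\begin{align}
\|E^*_t\|_2^2&\le\tfrac14c_1e^{-c_2t} &&\text{for all } t\ge0,\label{eq:decay}\\
|\rho^*_t(x)-\rho^*_s(y)|&\le K_1\big(|x-y|+|t-s|^{1/2}\big)&&\text{for all } s,t\ge t_0\text{ and } x,y\in\T.\label{eq:holder}
\end{align}
\end{proposition}
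\noindent The proof is in Section~\ref{sec:expert}. In particular, $(c_1,c_2)$ is a valid pair of constants for~\cite[Proposition~1]{XLM26a}. We fix this pair, which does not depend on $T$.

\section{Imitation learning and its theoretical guarantees}

\subsection{The algorithm}

A policy $\pi$ maps a window to a function on $\T$. A sample $z=(f_0,W)$ determines an expert trajectory, along which $\pi$ has the residual
\[
r_t:=\pi(\D^*_t)+E^*_t,\qquad t_0\le t\le T.
\]
The continuous and the sampled loss are
\[
\ell(\pi;z):=\frac1{T-t_0}\int_{t_0}^T\|r_t\|_2^2\,dt,\qquad
\widehat\ell(\pi;z):=\frac\eta{T-t_0}\sum_{t_0\le k\eta\le T}\|r_{k\eta}\|_2^2 .
\]
Given i.i.d.\ samples $z_1,\dots,z_n$, the learned policy $\widehat\pi$ is a measurable minimizer of $\widehat\Risk(\pi):=\frac1n\sum_j\widehat\ell(\pi;z_j)$ over a class $\Pi$.

A policy $\pi$ is deployed on a fresh sample $z$. It applies $H_t=0$ before $t_0$ and $H_t=\pi(\D^\pi_t)$ from then on, where the superscript $\pi$ refers to its own trajectory.

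\subsection{Guarantees for the learned policy}

\begin{assumption}\label{as:policy}
For every $\pi\in\Pi$ and all windows $M,M'$, the function $\pi(M)$ is $L_1$-Lipschitz on $\T$, and $\|\pi(M)-\pi(M')\|_\infty\le L\|M-M'\|_\infty$.
\end{assumption}
\noindent In~\cite{XLM26a} the class also has a compact parametrization, which our estimates do not use.

Let $\Risk(\pi):=\E\,\ell(\pi;z)$ and $\Risk_*:=\inf_{\pi\in\Pi}\Risk(\pi)$. Let $\Net=N(\epsilon,\Pi,\|\cdot\|_\infty)$ be the $\epsilon$-covering number of $\Pi$ for the distance $\sup_M\|\pi(M)-\pi'(M)\|_\infty$. Throughout, $C$ is a positive constant that may change from line to line and depends only on $(\lambda_0,B_0,t_0,L,L_1)$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:init} and~\ref{as:policy} hold, and let $\epsilon>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over training and deployment, for all $t\in[0,T]$,
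\begin{equation}\label{eq:main}
\|E^{\widehat\pi}_t\|_2^2\le c_1e^{-c_2t}+c_3(t)\bigg\{\inf_{\pi\in\Pi}\Risk(\pi)+\sqrt{\frac{\log\Net}{n}}+\epsilon\bigg\},
\end{equation}
where $c_1,c_2$ are the constants of Proposition~\ref{prop:expert} and $c_3(t)=\delta^{-7/2}(1+T)^{9/2}e^{C(1+t)^2}$. On the same event,
\begin{equation}\label{eq:fast}
\|E^{\widehat\pi}_t\|_2^2\le c_1e^{-c_2t}+\frac{1+T}{\delta}\,e^{C(1+t)^2}\bigg\{\inf_{\pi\in\Pi}\Risk(\pi)+\frac{\log\Net}{n}+\epsilon^2+\eta\bigg\}.
\end{equation}
Both bounds also hold for $\E\|E^{\widehat\pi}_t\|_2^2$, with $\delta$ replaced by $1$.
\end{theorem}
\noindent The proof is in Section~\ref{sec:main}.

Inequality~\eqref{eq:main} is~\cite[Theorem~1]{XLM26a}. That statement leaves $c_3$ and the probability unspecified. The lemmas behind it hold with probability $1-\delta$ and have the growth factor $e^{C(1+t)^{11}}$. Our $c_3$ is independent of $n$, $\epsilon$, $N$, $\eta$ and $\sigma_\rho$, and it depends on $\nu_0$ and $\Pi$ only through the constants in the two assumptions.

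Inequality~\eqref{eq:fast} is a by-product. It keeps the term $\eta$ of~\cite[Lemma~3]{XLM26a} and has a faster statistical rate. In both bounds, the linear dependence on the risk uses the spare factor in~\eqref{eq:decay}. For the distance to the expert's field we prove a cube-root bound (Lemma~\ref{lem:stab}).

\section{Proofs}

We use three elementary facts. First, a continuous function of mean zero vanishes somewhere, and $1-\rho$ has integral in $[-1,1]$ over any arc. So the fields of two probability densities $\rho,\rho'$ satisfy
\begin{equation}\label{eq:poisson}
\|E\|_\infty\le1,\qquad \|E-E'\|_\infty\le\|\rho-\rho'\|_\infty .
\end{equation}
Second, define
\[
w_A(v):=\sup_{|u-v|\le A}(1+|u|)^{-2},\qquad \Omega(a):=\{(x,v)\in\mathbb C^2:|\Im x|+|\Im v|<a\}.
\]
By Assumption~\ref{as:init}, the Taylor series at $(\Re x,\Re v)$ extends $f_0$ holomorphically to $\Omega(\lambda_0)$, and
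\begin{equation}\label{eq:data}
|f_0|\le B_0w_0(\Re v)\ \text{ on }\Omega(\lambda_0),\qquad |\partial_xf_0|,\ |\partial_vf_0|\le \frac{B_0}{\lambda_0}w_0(v)\ \text{ on }\T\times\R.
\end{equation}
Third, $\int_\R w_A=2+2A$, and a force $F$ changes velocities by at most $\int_0^t\|F_s\|_\infty ds$. Hence
\begin{equation}\label{eq:density}
0\le\rho^F_t\le2B_0\Big(1+\int_0^t\|F_s\|_\infty\,ds\Big).
\end{equation}
Set $b:=t_0+\lambda_0$ and $K:=1+2B_0(1+b)$. Applying~\eqref{eq:density} to $G^*$ shows that $0\le\rho^*_t\le K$, and that $E^*_t$ is $K$-Lipschitz, for all $t$.

\subsection{Proof of Proposition~\ref{prop:expert}}\label{sec:expert}

The following estimate, proved in Section~\ref{sec:compare}, is used for both the expert and the learner.

\begin{lemma}\label{lem:compare}
Let $G$ be a force that is bounded by $1$, is $K$-Lipschitz in $x$, and vanishes for $t>t_0$. Then every force $F$ satisfies
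\[
\|\rho^F_t-\rho^G_t\|_\infty\le C(1+t)\int_0^t\|F_s-G_s\|_\infty\,ds .
\]
\end{lemma}

\paragraph{A shrinking strip.}
Let $a(t):=\lambda_0e^{-Kt}$. Call a force $G$ on $[0,t_0]$ \emph{good} if $|G|\le1$ on $\T$ and $G$ has a continuous extension to $\{(t,x):|\Im x|<a(t)\}$ that is holomorphic in $x$ with $|\partial_xG|\le K$. We claim that $E^G$ is good whenever $G$ is.

Indeed, a good force satisfies $|\Im G_s(x)|\le K|\Im x|$ and $|G_s(x)|\le1+Ka(s)$. Solve the characteristic equations backward from $(x,v)\in\Omega(a(t))$. The function $y(s):=|\Im X_s|+|\Im V_s|$ satisfies $|y'|\le Ky$, so
\[
y(s)\le y(t)e^{K(t-s)}<a(s),\qquad |V_s-v|\le\int_0^{t_0}\big(1+Ka(u)\big)\,du\le b .
\]
The characteristic therefore stays in the domain of $G$ down to time $0$, and it depends holomorphically on $(x,v)$. By~\eqref{eq:data},
\begin{equation}\label{eq:strip}
f^G_t\text{ is holomorphic on }\Omega(a(t)),\text{ with }|f^G_t|\le B_0w_b(\Re v).
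\end{equation}
Integration over real $v$ shows that $\rho^G$ is continuous, and holomorphic in $x$, for $|\Im x|<a(t)$. There $|\partial_xE^G|=|1-\rho^G|\le1+2B_0(1+b)=K$. Together with~\eqref{eq:poisson}, this proves the claim.

The iterates $G^0:=0$ and $G^{m+1}:=E^{G^m}$ are thus all good. By~\eqref{eq:poisson} and Lemma~\ref{lem:compare} with $F=G^*$, the errors $u_m(t):=\|G^m_t-E^*_t\|_\infty$ satisfy $u_0\le1$ and $u_{m+1}(t)\le C\int_0^tu_m$ on $[0,t_0]$. Hence $u_m\le(Ct_0)^m/m!\to0$. The real characteristics then converge, so $f^{G^m}_{t_0}\to g:=f^*_{t_0}$ pointwise on $\T\times\R$. By Montel's theorem, $g$ also satisfies~\eqref{eq:strip} with $t=t_0$.

\paragraph{Phase mixing.}
For $\tau=t-t_0\ge0$, free streaming gives
\begin{equation}\label{eq:free}
\rho^*_t(x)=\int_\R g(x-\tau v,v)\,dv,\qquad
\widehat{\rho^*_t}(k)=\int_\T\int_\R g(x,v)e^{-2\pi ik(x+\tau v)}\,dv\,dx .
\end{equation}
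Let $\beta:=a(t_0)/2$. For $k\ne0$, moving the $v$-integral to the line $\Im v=-\beta\operatorname{sgn}k$ yields $|\widehat{\rho^*_t}(k)|\le Ke^{-2\pi\beta\tau}$. By Parseval's identity,
\[
\|E^*_t\|_2^2=\sum_{k\ne0}\frac{|\widehat{\rho^*_t}(k)|^2}{4\pi^2k^2}\le K^2e^{-4\pi\beta\tau}.
\]
For $t\le t_0$ the energy is at most $1$. So~\eqref{eq:decay} holds with $c_2:=4\pi\beta$ and $c_1:=4K^2e^{3c_2t_0}$.

Finally, Cauchy's estimate gives $|\partial_xg|\le B_0w_b/\beta$ at real points. Changing $(t,x)$ to $(s,y)$ thus changes the first integrand in~\eqref{eq:free} by at most a constant times
\[
w_b(v)\min\{1,\ |x-y|+|v||t-s|\}\le w_b(v)\big(|x-y|+|v|^{1/2}|t-s|^{1/2}\big).
\]
Since $|v|^{1/2}w_b$ is integrable, \eqref{eq:holder} follows.\qed

\subsubsection{Proof of Lemma~\ref{lem:compare}}\label{sec:compare}

Let $A:=\int_0^t\|F_s-G_s\|_\infty ds$. By~\eqref{eq:density}, both densities lie in $[0,2B_0(1+t_0+A)]$. This settles the case $A\ge1$.

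For $A<1$, follow both characteristics backward from $(x,v)$ at time $t$, with positions lifted to $\R$. Put $d(s):=|X^F_s-X^G_s|+|V^F_s-V^G_s|$. After time $t_0$ the force $G$ vanishes, so the velocities differ by at most $A$, and $d(\min\{t,t_0\})\le(1+t)A$. Before $t_0$ we have $|d'|\le Kd+\|F_s-G_s\|_\infty$. Gr\"onwall's inequality gives $d(0)\le e^{Kt_0}(2+t)A$. Both initial velocities are within $t_0+1$ of $v$, so~\eqref{eq:data} and the mean value theorem give
\[
|f^F_t(x,v)-f^G_t(x,v)|\le C(1+t)A\,w_{t_0+1}(v).
\]
Integrating in $v$ finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

If $T<3t_0$, then~\eqref{eq:poisson} gives $\|E^{\widehat\pi}_t\|_2^2\le1\le c_1e^{-c_2t}$ on $[0,T]$. So assume from now on that $T\ge3t_0$, and also that $\Net$ is finite.

We need three lemmas, proved in Sections~\ref{sec:stab}--\ref{sec:grid}. The first runs the learner and the expert on the same sample $z$, noise included.

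\begin{lemma}\label{lem:stab}
For every $\pi\in\Pi$, every sample $z$ and every $t\in[0,T]$,
\[
\|E^\pi_t-E^*_t\|_\infty^3\le(1+T)e^{C(1+t)^2}\min\{1,\ell(\pi;z)\}.
\]
\end{lemma}

The second bounds the clipped loss of the learned policy.

\begin{lemma}\label{lem:erm}
For a fresh sample $z$,
\[
\E\min\{1,\widehat\ell(\widehat\pi;z)\}\le8\inf_{\pi\in\Pi}\E\,\widehat\ell(\pi;z)+\frac{4\log\Net}n+20\epsilon^2 .
\]
\end{lemma}

The third compares the two losses. Split $[t_0,T]$ into the cells $I_k:=[k\eta,(k+1)\eta)\cap[t_0,T]$. Let $\omega=\omega(f_0)$ be the maximum of $\|\rho^*_t-\rho^*_s\|_\infty$ over all pairs $s,t$ in the closure of a common cell.

\begin{lemma}\label{lem:grid}
For every $\pi\in\Pi$:
\begin{enumerate}
\item[(a)] $\ell(\pi;z)\le2\widehat\ell(\pi;z)+2\omega^2$ for every $z$, and $\E\,\widehat\ell(\pi;z)\le C\big(\Risk(\pi)+\E\,\omega^2\big)$;
\item[(b)] $\omega^7\le CT\,\ell(\pi;z)$ for every $z$.
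\end{enumerate}
\end{lemma}

We now deduce the theorem. Put $Y:=\min\{1,\ell(\widehat\pi;z)\}$. Lemmas~\ref{lem:erm} and~\ref{lem:grid}(a) give
\begin{equation}\label{eq:Y1}
\E Y\le C\Big(\Risk_*+\frac{\log\Net}n+\epsilon^2+\E\,\omega^2\Big).
\end{equation}
By Lemma~\ref{lem:grid}(b) and Jensen's inequality, $\E\,\omega^2\le C(T\Risk_*)^{2/7}$. Write $\err$ for the expression in braces in~\eqref{eq:main}. Using~\eqref{eq:Y1} if $\err\le1$, and $Y\le1$ otherwise, we obtain
\begin{equation}\label{eq:Y2}
\E Y\le C\big((1+T)\,\err\big)^{2/7}.
\end{equation}

Let $U_t:=e^{3c_2t/2}\|E^{\widehat\pi}_t-E^*_t\|_\infty^3$. If $U_t\le1$, then~\eqref{eq:decay} and $c_1\ge4$ give
\[
\|E^{\widehat\pi}_t\|_2\le\big(\tfrac12\sqrt{c_1}+1\big)e^{-c_2t/2}\le\sqrt{c_1}\,e^{-c_2t/2}.
\]
If $U_t>1$, the energy is still at most $1$. In either case,
\begin{equation}\label{eq:dichotomy}
\|E^{\widehat\pi}_t\|_2^2\le c_1e^{-c_2t}+U_t^{\,p}\qquad\text{for every }p>0 .
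\end{equation}
By Lemma~\ref{lem:stab}, $U_t\le(1+T)e^{C(1+t)^2}Y$ for all $t\le T$. By Markov's inequality, $Y\le\E Y/\delta$ with probability at least $1-\delta$. On this event, $p=7/2$ and~\eqref{eq:Y2} give~\eqref{eq:main}. Likewise $p=1$ and~\eqref{eq:Y1} give~\eqref{eq:fast}, because $\omega^2\le K_1^2\eta$ by~\eqref{eq:holder}.

For the bounds in expectation, distinguish instead whether $\E U_t\le1$. The inequalities of Minkowski and Jensen then give~\eqref{eq:dichotomy} with the energy and $U_t$ replaced by their means.\qed

\subsubsection{Proof of Lemma~\ref{lem:stab}}\label{sec:stab}

Let $F:=H+E^\pi$ be the learner's net force, and put $A(t):=\int_0^t\|F_s-G^*_s\|_\infty ds$. Lemma~\ref{lem:compare} with $G=G^*$ gives
\[
\sup_{s\le t}\|\rho^\pi_s-\rho^*_s\|_\infty\le C(1+t)A(t).
\]
The left side bounds $\|E^\pi_t-E^*_t\|_\infty$ by~\eqref{eq:poisson}. It also bounds $\|\D^\pi_t-\D^*_t\|_\infty$, since the noise cancels. For $t>t_0$,
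\begin{equation}\label{eq:split}
F_t-G^*_t=\big[\pi(\D^\pi_t)-\pi(\D^*_t)\big]+\big[E^\pi_t-E^*_t\big]+r_t ,
\end{equation}
while for $t<t_0$ only the second bracket is present. Setting $r_t:=0$ for $t<t_0$, we get $A'\le C(1+t)A+\|r_t\|_\infty$ almost everywhere. Gr\"onwall's inequality yields
\begin{equation}\label{eq:gronwall}
\|E^\pi_t-E^*_t\|_\infty\le e^{C(1+t)^2}\int_0^t\|r_s\|_\infty\,ds .
\end{equation}

The function $r_s$ is $(L_1+K)$-Lipschitz. With $m=\|r_s\|_\infty$, we thus have $|r_s|\ge m/2$ on an arc of length $\min\{1,m/(L_1+K)\}$. It follows that $m\le C(\|r_s\|_2+\|r_s\|_2^{2/3})$. Let $J:=(T-t_0)\ell(\pi;z)$. If $J\le1$, H\"older's inequality bounds the integral in~\eqref{eq:gronwall} by $C(1+t)J^{1/3}$. If $J>1$, we use $\|E^\pi_t-E^*_t\|_\infty\le2$. So $\|E^\pi_t-E^*_t\|_\infty^3\le e^{C(1+t)^2}\min\{1,J\}$ in both cases, which implies the claim.\qed

\subsubsection{Proof of Lemma~\ref{lem:erm}}\label{sec:erm}

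Let $Z:=\min\{1,\widehat\ell\,\}$. The weights in $\widehat\ell$ sum to at most $2$. So policies $\pi,\pi'$ at distance at most $\epsilon$ satisfy
\begin{equation}\label{eq:net}
\widehat\ell(\pi;z)\le2\widehat\ell(\pi';z)+4\epsilon^2,\qquad Z(\pi;z)\le2Z(\pi';z)+4\epsilon^2 .
\end{equation}
Take an $\epsilon$-net $\pi_1,\dots,\pi_{\Net}$, and let $\pi_I$ be its first element within $\epsilon$ of $\widehat\pi$. Define
\[
\mu_i:=\E Z(\pi_i;z),\qquad S_i:=\sum_{j=1}^n\big(\tfrac12\mu_i-Z(\pi_i;z_j)\big).
\]
Since $e^{-u}\le1-u/2$ on $[0,1]$, we have $\E e^{-Z(\pi_i;z)}\le e^{-\mu_i/2}$, and so $\E e^{S_i}\le1$. Jensen's inequality gives $\E S_I\le\log\sum_i\E e^{S_i}\le\log\Net$. Hence $\E\mu_I\le2\E\widehat\Risk(\pi_I)+2n^{-1}\log\Net$. Applying~\eqref{eq:net} twice, and using that $z$ is independent of $I$,
\[
\E Z(\widehat\pi;z)\le2\E\mu_I+4\epsilon^2\le8\,\E\widehat\Risk(\widehat\pi)+\frac{4\log\Net}n+20\epsilon^2 .
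\]
Finally, $\E\widehat\Risk(\widehat\pi)\le\E\widehat\Risk(\pi)=\E\,\widehat\ell(\pi;z)$ for each fixed $\pi\in\Pi$.\qed

\subsubsection{Proof of Lemma~\ref{lem:grid}}\label{sec:grid}

The window is constant on each cell, so
\begin{equation}\label{eq:cell}
r_t-r_s=E^*_t-E^*_s\quad\text{and}\quad\|r_t-r_s\|_2\le\omega\qquad\text{for }s,t\in I_k .
\end{equation}

\paragraph{Part (a).}
Integrating $\|r_t\|_2^2\le2\|r_{k\eta}\|_2^2+2\omega^2$ over each cell gives the first bound. Let $m:=\lfloor T/\eta\rfloor$. The cells before $I_m$ have length $\eta$, so the same argument with $t$ and $k\eta$ exchanged shows that the terms of $\widehat\ell$ with $k<m$ sum to at most $2\ell+2\omega^2$.

It remains to bound the term $k=m$. Since $T\ge3t_0$, the windows at $(m-1)\eta$ and $m\eta$ involve only times in $[t_0,T]$. Their noiseless parts therefore differ by at most $\omega$ in each entry. Their noise parts have the same law and are independent of $f_0$, so we may substitute one for the other in the expectation. This gives
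\[
\E\|r_{m\eta}\|_2^2\le2\,\E\|r_{(m-1)\eta}\|_2^2+2(L+1)^2\,\E\,\omega^2 .
\]
Multiplying by $\eta/(T-t_0)\le1$ and using the bound on the terms with $k<m$ proves~(a).

\paragraph{Part (b).}
Suppose that $\omega>0$. Choose $x$ and $s<t$ in the closure of one cell with $|\rho^*_t(x)-\rho^*_s(x)|=\omega$. We may assume $K_1\ge K$, so that $h:=\omega/(8K_1)\le1$. By~\eqref{eq:holder}, we have $t-s\ge64h^2$ and
\[
|\rho^*_{t-u}(y)-\rho^*_{s+u}(y)|\ge\omega-4K_1h=\omega/2\qquad\text{for }0<u<h^2,\ \ y\in[x,x+h].
\]
By~\eqref{eq:cell} and the Poisson equation, $r_{t-u}-r_{s+u}$ is then monotone on $[x,x+h]$, with slope at least $\omega/2$ in absolute value. Its squared norm is therefore at least $(\omega/2)^2h^3/12$. Integrating in $u$,
\[
\frac{\omega^2h^5}{48}\le2\int_0^{h^2}\big(\|r_{t-u}\|_2^2+\|r_{s+u}\|_2^2\big)\,du\le2T\,\ell(\pi;z).
\]
Substituting the value of $h$ gives~(b).\qed

\section{Discussion}

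The stability theorem rests on the bound $|E|\le1$ and on the linear response of the density to a change of force. The proof uses little about the observations. The sensors may be placed anywhere, and the noise only has to be stationary in time and independent of $f_0$. We have not addressed the separate question of how small $\Risk_*$ can be, which is the subject of~\cite[Theorem~2]{XLM26a}.

Two questions remain. Our growth factor is $e^{C(1+t)^2}$, while the example in~\cite{XLM26b}, whose policy sees the full state, grows like $e^{ct}$. We do not know the true rate under Assumption~\ref{as:policy}. In higher dimensions the mass no longer bounds the field, so an extension would need a substitute for~\eqref{eq:poisson}.

\end{document}
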